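\documentclass[twoside,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\half}{{\textstyle\frac{1}{2}}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Optimal Surrogate Regret Bounds for Bipartite Ranking\\ via Isotonic Recalibration}
\author{Claude}
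\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scoring functions trained with a proper (composite) loss are often evaluated by the area under the ROC curve. Agarwal (2012) showed that for a $\lambda$-strongly proper loss, the bipartite ranking regret is at most $\sqrt{2/\lambda}/(p(1-p))$ times the square root of the surrogate regret, where $p$ is the probability of a positive label. In this paper, we determine the best possible bound exactly, for every $p$ and every level of regret. We do so both for the class of all $\lambda$-strongly proper losses and for each member of a family that contains the logistic, exponential and squared losses. In square-root form, the optimal bound improves on Agarwal's by a factor of $\sqrt3$ in general, and by factors that are unbounded in $p$ for the logistic and exponential losses. It also improves on the later bounds specific to these two losses. For an arbitrary regular proper loss, we determine the worst-case ranking regret to within a factor of $3$, and show that strong properness is necessary for a square-root bound. Finally, under the noise assumption $\NA(\alpha)$ of Cl\'emen\c{c}on and Robbiano (2011), we raise the exponent of the surrogate regret from $\frac{1+\alpha}{2+\alpha}$ to the optimal value $\frac{1+\alpha}{2}$. In particular, the bound is linear when the class probability has a bounded density.
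\end{abstract}

%========== SECTION 1 ===========
\section{Introduction}
\label{sec:intro}

In medical screening, fraud detection and advertising, a model is commonly fitted to binary labels and then used to put instances in order. The fitting criterion is typically the logistic, exponential or squared loss, whereas the ordering is judged by the area under the ROC curve. Surrogate regret bounds quantify how success on the first criterion carries over to the second, and a number of them are now available \cite{Clemencon+08,ClemenconRo11,Kotlowski+11,Agarwal12,GaoZh15,Bao23,Mao+25}; see \cite{MenonWi16} for a broad account of the problem.

The standard general result is due to Agarwal \cite{Agarwal12}, who introduced strongly proper losses and bounded the ranking regret by a multiple of the square root of the regret of any such loss. Later work has extended this bound to other proper losses \cite{Bao23,BaoTa25}, and has given alternatives for the exponential and logistic losses \cite{GaoZh15,Mao+25}. In binary classification, the best possible regret bound has long been known \cite{Bartlett+06,Steinwart07}. To our knowledge, there has been no counterpart for bipartite ranking with non-pairwise losses. The difficulty is that the ranking regret couples different instances, so the worst case cannot be found one instance at a time.

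In this work we identify the worst case. For a family of losses that we call \emph{contractive}, it is approached by a predictor that is almost constant and orders the instances backwards. The optimal bound is then the value of a one-dimensional variational problem, which we solve for the logistic, exponential and squared losses, and from which we obtain the optimal form of Agarwal's theorem. The proof groups instances by the level sets of the isotonic recalibration of the predictor. Its main step is an inequality that charges every ranking mistake, including those between different groups, to the spread of the class probability within single groups. The same inequality gives the worst-case ranking regret of every regular proper loss to within a factor of $3$. A separate argument gives the optimal exponent under low noise.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:related} states the earlier bounds. Contractive losses are defined and characterized in Section~\ref{sec:contractive}. Section~\ref{sec:bounds} proves the main result, works out examples, and treats general proper losses. Section~\ref{sec:noise} deals with low-noise conditions, and Section~\ref{sec:concl} lists what remains open.

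%========== SECTION 2 ===========
\section{Formal Setup and Background}
\label{sec:setup}

Our notation is largely that of \cite{Agarwal12}. All functions are taken to be measurable, $0\cdot\infty=0$, and $t_\pm=\max(\pm t,0)$. A prime on a random variable denotes an independent copy.

\subsection{Bipartite Ranking}

Let $(X,Y)$ have distribution $D$ on $\X\times\{\pm1\}$. We write
\[
\eta(x)=\P(Y=1\mid X=x),\qquad Z=\eta(X),\qquad p=\P(Y=1)\in(0,1),\qquad q=1-p .
\]
The ranking error of $f:\X\to[-\infty,\infty]$ is the probability that a random positive instance is scored below an independent random negative one, with a tie counting as half an error. Its excess over the smallest achievable value is the ranking regret $\reg_D^\rank[f]$. By a result of \cite{Clemencon+08} (see \cite[Theorem 11]{Agarwal12}) and symmetry in $X,X'$,
\begin{equation}
\label{eqn:rank}
pq\,\reg_D^\rank[f]=\E\Big[(Z-Z')_+\Big(\1\big(f(X)<f(X')\big)+\half\,\1\big(f(X)=f(X')\big)\Big)\Big].
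\end{equation}

Let $W$ be a $[0,1]$-valued random variable with mean $m$, distribution function $F$ and quantile function $Q$. We measure its spread by half of Gini's mean difference:
\begin{equation}
\label{eqn:gini}
G(W)=\E[(W-W')_+]=\int_0^1F(t)(1-F(t))\,dt=\int_0^1(2u-1)Q(u)\,du .
\end{equation}
The middle integral shows that $G$ is concave in the law of $W$. Jensen's inequality and the bound $(W-W')_+\le W(1-W')$ give
\begin{equation}
\label{eqn:gini-bounds}
\E[(W-m)_+]=\E[(m-W)_+]\le G(W)\le m(1-m),
\end{equation}
and the last inequality is an equality only if $W\in\{0,1\}$ almost surely.

\subsection{Proper and Proper Composite Losses}

For a loss $c:\{\pm1\}\times[0,1]\to[0,\infty]$, put
\[
L_c(\eta,\hat\eta)=\eta\,c(1,\hat\eta)+(1-\eta)\,c(-1,\hat\eta),\qquad
H_c(\eta)=\inf_{\hat\eta\in[0,1]}L_c(\eta,\hat\eta).
\]
The loss is \emph{proper} if $L_c(\eta,\eta)=H_c(\eta)$ for all $\eta$, and \emph{$\lambda$-strongly proper} \cite{Agarwal12} if
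\[
L_c(\eta,\hat\eta)-H_c(\eta)\ge\frac\lambda2(\eta-\hat\eta)^2\qquad\text{for all }\eta,\hat\eta\in[0,1].
\]
It is \emph{regular} if its only possibly infinite values are $c(1,0)$ and $c(-1,1)$. For a regular proper loss, $H_c$ is bounded and concave, $c(1,\cdot)$ is nonincreasing, and $c(-1,\cdot)$ is nondecreasing \cite[Lemmas 1 and 2]{Agarwal12}. We denote the Jensen gap of $H_c$ by
\[
\Delta_c(W)=H_c(\E[W])-\E[H_c(W)]\ge0 .
\]
For $\hat\eta:\X\to[0,1]$, let $\er_D^c[\hat\eta]=\E[c(Y,\hat\eta(X))]$ and $\reg_D^c[\hat\eta]=\er_D^c[\hat\eta]-\E[H_c(Z)]$.

A \emph{proper composite} loss has the form $\ell(y,\hat y)=c(y,\psi^{-1}(\hat y))$, where $c$ is proper and the link $\psi$ is a strictly increasing map of $[0,1]$ onto a set $\hat\Y\subseteq[-\infty,\infty]$. Properties of $c$ are attributed to $\ell$ as well. For $f:\X\to\hat\Y$ and $\hat\eta=\psi^{-1}\circ f$, we have
\begin{equation}
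\label{eqn:link}
\reg_D^\ell[f]=\reg_D^c[\hat\eta],\qquad \reg_D^\rank[f]=\reg_D^\rank[\hat\eta],
\end{equation}
so the link has no effect on any of our bounds.

\subsection{Optimal Regret Bounds}

Following the treatment of classification in \cite{Bartlett+06,Steinwart07}, define the \emph{transfer function}
\[
\Psi_{c,p}(r)=\inf\big\{\reg_D^c[\hat\eta]\;:\;\P(Y=1)=p,\ \reg_D^\rank[\hat\eta]\ge r\big\},\qquad r\in[0,1].
\]
The infimum is over all instance spaces, distributions $D$ and functions $\hat\eta$. Thus $\Psi_{c,p}$ is the largest nondecreasing function $\Psi$ for which $\Psi(\reg_D^\rank[f])\le\reg_D^\ell[f]$ holds for all $f$ and all $D$ with $\P(Y=1)=p$. Our goal is to compute it.

%========== SECTION 3 ===========
\section{Related Work}
\label{sec:related}

Earlier bounds pass through one of two intermediate quantities: the $L_1$ error of a class probability estimate, or the regret of a pairwise loss. We state them for comparison only.

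\subsection{Result of Agarwal (2012) and Its Extensions}

\begin{theorem}[{\cite[Theorem 13]{Agarwal12}}]
\label{thm:agarwal}
If $\ell$ is $\lambda$-strongly proper composite, then every $f:\X\to\hat\Y$ satisfies
\[
\reg_D^\rank[f]\le\frac1{pq}\sqrt{\frac2\lambda\,\reg_D^\ell[f]} .
\]
\end{theorem}

The proof uses the plug-in inequality $pq\,\reg_D^\rank[\hat\eta]\le\E|\hat\eta(X)-Z|$. Under the noise assumption $\NA(\alpha)$ with $\alpha\in[0,1)$, a plug-in inequality of \cite{ClemenconRo11} yields the exponent $\frac{1+\alpha}{2+\alpha}$ in place of $\frac12$ \cite[Theorem 15]{Agarwal12}.

Bao \cite{Bao23} controls the $L_1$ error for more general proper losses through the modulus of convexity of $-H_c$. Bao and Takatsu \cite{BaoTa25} show, for a broad class of losses, that this error cannot be controlled at an order better than $\frac12$. Their lower bound concerns the estimation error, and does not determine the worst-case ranking regret.

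\subsection{Bounds via Pairwise Classification}

Kot{\l}owski et al.\ \cite{Kotlowski+11} consider balanced losses, in which the two classes are reweighted by $\frac1{2p}$ and $\frac1{2q}$. They obtain
\begin{equation}
\label{eqn:kotlowski}
\reg_D^\rank[f]\le\frac3{\sqrt2}\sqrt{\reg_D^{\exp,\bal}[f]},\qquad
\reg_D^\rank[f]\le2\sqrt{\reg_D^{\log,\bal}[f]} .
\end{equation}
For the unweighted exponential loss, Gao and Zhou \cite{GaoZh15} prove
\begin{equation}
\label{eqn:gao}
\reg_D^\rank[f]\le\sqrt{\frac{\er_D^{\exp}[f]}{pq}\,\reg_D^{\exp}[f]} .
\end{equation}
Mao et al.\ \cite{Mao+25} compare pairwise and non-pairwise regrets for both losses, in a framework that also allows restricted hypothesis classes. Their logistic comparison, combined with \cite{Bartlett+06} and put in our normalization, gives
\begin{equation}
\label{eqn:mao}
\reg_D^\rank[f]\le\sqrt{\frac{\kappa}{pq}\,\reg_D^{\log}[f]},\qquad\kappa=2\,\E[\max(Z,1-Z)]\in[1,2].
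\end{equation}
These bounds already depend more mildly on $p$ than Theorem~\ref{thm:agarwal} does. Section~\ref{subsec:examples} improves each of them.

%========== SECTION 4 ===========
\section{Contractive Losses}
\label{sec:contractive}

The losses that we can treat exactly are those whose Jensen gap does not grow when probabilities are shrunk towards $0$ or towards $1$.

\begin{definition}
A regular proper loss $c$ is \emph{contractive} if, for every $s\in(0,1]$, the functions
\[
\eta\mapsto H_c(\eta)-H_c(s\eta)\qquad\text{and}\qquad\eta\mapsto H_c(\eta)-H_c\big(1-s(1-\eta)\big)
\]
are concave on $[0,1]$.
\end{definition}

The shrinkage factor needed to move a mean $m\in[0,1]$ to $p$ is
\[
M_p(m)=\min\Big(\frac pm,\frac q{1-m}\Big)\in[\min(p,q),1].
\]

\begin{lemma}
\label{lem:shrink}
Let $W$ be $[0,1]$-valued with mean $m$, and let $\tilde W=p+M_p(m)(W-m)$. Then $\tilde W$ is $[0,1]$-valued with mean $p$, and $G(\tilde W)=M_p(m)G(W)$. If $c$ is contractive, then $\Delta_c(\tilde W)\le\Delta_c(W)$.
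\end{lemma}
\begin{proof}
Put $s=M_p(m)$. If $m\ge p$, then $s=p/m$ and $\tilde W=sW$. If $m<p$, then $s=q/(1-m)$ and $\tilde W=1-s(1-W)$. This gives the claims about the range, the mean and $G$. In both cases, Jensen's inequality for the corresponding concave function in the definition reads
\[
\E[H_c(W)-H_c(\tilde W)]\le H_c(m)-H_c(p),
\]
which is the last claim.
\end{proof}

For smooth losses, contractivity can be read off from the weight function $w_c=-H_c''$.

\begin{theorem}
\label{thm:contractive}
Let $c$ be a regular proper loss with $H_c$ continuous on $[0,1]$ and twice differentiable on $(0,1)$. Then $c$ is contractive if and only if $\eta^2w_c(\eta)$ is nondecreasing and $(1-\eta)^2w_c(\eta)$ is nonincreasing on $(0,1)$.
\end{theorem}
\begin{proof}
The second derivative of $H_c(\eta)-H_c(s\eta)$ is $\eta^{-2}\big((s\eta)^2w_c(s\eta)-\eta^2w_c(\eta)\big)$. It is nonpositive for all $s$ and $\eta$ exactly when $\eta^2w_c(\eta)$ is nondecreasing. Concavity extends to the endpoints by continuity. The other condition follows on replacing $\eta$ by $1-\eta$.
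\end{proof}

In particular, the losses in the beta family of \cite{Buja+05}, which have $w_c(\eta)\propto\eta^{a-1}(1-\eta)^{b-1}$, are contractive for all $a,b\in(-1,1]$. The exponential, logistic and squared losses are the cases $a=b=-\frac12$, $a=b=0$ and $a=b=1$.

%========== SECTION 5 ===========
\section{Optimal Regret Bounds via Isotonic Recalibration}
\label{sec:bounds}

We need three lemmas. The first collects classical properties of isotonic regression \cite{Brunk65,Barlow+72,BrummerPr13}; Appendix~\ref{app:A} proves it in the generality required here. Isotonic regression was used in \cite{NarasimhanAg13} to transfer regret in the opposite direction, from ranking to probability estimation.

\begin{lemma}
\label{lem:isotonic}
For any $D$ and any $\hat\eta:\X\to[0,1]$, there is a nondecreasing $g:[0,1]\to[0,1]$ such that $\mu=g(\hat\eta(X))$ satisfies $\E[Z\mid\mu]=\mu$, and $\er_D^c[\hat\eta]\ge\E[H_c(\mu)]$ for every regular proper loss $c$.
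\end{lemma}

Note that $\E[\mu]=p$. Let $G_m$ and $\Delta_m$ denote the values of $G$ and $\Delta_c$ at the conditional law of $Z$ given $\mu=m$. This law has mean $m$, so the lemma gives
\begin{equation}
\label{eqn:grouping}
\reg_D^c[\hat\eta]\ge\E[H_c(\mu)-H_c(Z)]=\E[\Delta_\mu].
\end{equation}
The right-hand side is known as the grouping loss of $\mu$ \cite{KullFl15}.

The second lemma is the key step. It bounds the ranking regret in terms of the same conditional laws. Put $\rho(m)=G_m/(m(1-m))\in[0,1]$ for $m\in(0,1)$, and $\rho(0)=\rho(1)=0$.

\begin{lemma}
\label{lem:key}
With $\hat\eta$ and $\mu$ as in Lemma~\ref{lem:isotonic},
\[
pq\,\reg_D^\rank[\hat\eta]\;\le\;\E\Big[\rho(\mu)\min\big(\mu(1-\mu'),\,\mu'(1-\mu)\big)\Big]\;\le\;\E\big[M_p(\mu)\,G_\mu\big].
\]
\end{lemma}
\begin{proof}
Since $g$ is nondecreasing, $\hat\eta(X)\le\hat\eta(X')$ implies $\mu\le\mu'$. Hence Eq.~\eqref{eqn:rank} gives
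\begin{equation}
\label{eqn:key1}
pq\,\reg_D^\rank[\hat\eta]\le\E\big[A(\mu,\mu')\,\1(\mu\le\mu')\big],
\end{equation}
where $A(m,m')=\E[(Z-Z')_+\mid\mu=m,\mu'=m']$. Write $k(m,m')=\min(m(1-m'),m'(1-m))$. Then $A(m,m)=G_m=k(m,m)\rho(m)$. We claim that
\begin{equation}
\label{eqn:key2}
A(m,m')\le k(m,m')\big(\rho(m)+\rho(m')\big)\qquad\text{for }m<m'.
\end{equation}

Condition on $\mu=m$ and $\mu'=m'$. If $m=0$ or $m'=1$, then $Z=0$ or $Z'=1$ almost surely, and $A(m,m')=0$. Otherwise $0<m<m'<1$, and we set
\[
a=\frac Zm,\qquad b=\frac{1-Z}{1-m},\qquad a'=\frac{Z'}{m'},\qquad b'=\frac{1-Z'}{1-m'} .
\]
These variables are nonnegative with mean $1$, and $(a,b)$ is independent of $(a',b')$. Since $k(m,m')=m(1-m')\le m'(1-m)$, we have
\begin{align*}
Z-Z'&=m(1-m')\,ab'-m'(1-m)\,a'b\\
&\le k(m,m')\,(ab'-a'b)\\
&=k(m,m')\big((a-b)\,b'+b\,(b'-a')\big).
\end{align*}
The last step is the usual splitting for the total variation distance between product measures. Taking positive parts and expectations,
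\[
A(m,m')\le k(m,m')\big(\E[(a-b)_+]+\E[(b'-a')_+]\big).
\]
Now $a-b=\frac{Z-m}{m(1-m)}$ and $b'-a'=\frac{m'-Z'}{m'(1-m')}$. By Eq.~\eqref{eqn:gini-bounds}, the two expectations are at most $\rho(m)$ and $\rho(m')$. This proves Eq.~\eqref{eqn:key2}.

Substituting into Eq.~\eqref{eqn:key1} and exchanging $\mu$ and $\mu'$ in the term containing $\rho(\mu')$, we get
\[
pq\,\reg_D^\rank[\hat\eta]\le\E\Big[k(\mu,\mu')\rho(\mu)\big(\1(\mu=\mu')+\1(\mu<\mu')+\1(\mu>\mu')\big)\Big],
\]
which is the first inequality. For the second, $\E[\mu']=p$ gives
\[
\E[k(m,\mu')]\le\min\big(mq,\,p(1-m)\big)=m(1-m)M_p(m).\qedhere
\]
\end{proof}

The third lemma constructs the predictors that will show our bounds to be tight.

\begin{lemma}
\label{lem:construction}
Let $c$ be a regular proper loss, and let $W$ be $[0,1]$-valued with mean $m\in(0,1)$. Then
\[
\Psi_{c,p}\Big(\frac{M_p(m)^2\,G(W)}{pq}\Big)\le M_p(m)\,\Delta_c(W).
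\]
\end{lemma}
\begin{proof}
Put $s=M_p(m)$ and $\X=[0,1]\cup\{x_0\}$, where $x_0$ is an extra point. With probability $s$ draw $X$ from the law of $W$, and otherwise let $X=x_0$. For $x\in[0,1]$ and $0<\epsilon<(1-m)/2$, set
\[
\eta(x)=x,\qquad\hat\eta(x)=m+\epsilon(2-x).
\]
Let $\eta(x_0)=\hat\eta(x_0)$ be $0$ if $m\ge p$, and $1$ if $m<p$. In both cases $\P(Y=1)=p$.

The function $\hat\eta$ reverses the order of $[0,1]$ and places $x_0$ correctly, so $pq\,\reg_D^\rank[\hat\eta]=s^2G(W)$ by Eq.~\eqref{eqn:rank}. The point $x_0$ contributes no $c$-regret, and monotonicity of $c(\pm1,\cdot)$ gives
\[
\reg_D^c[\hat\eta]\le s\Big(m\,c(1,m+\epsilon)+(1-m)\,c(-1,m+2\epsilon)-\E[H_c(W)]\Big).
\]
Both $c(1,\cdot)$ and $c(-1,\cdot)$ have finite right limits at $m$. As $\epsilon\downarrow0$, the sum of the first two terms in parentheses therefore tends to $\lim_{t\downarrow m}L_c(t,t)=\lim_{t\downarrow m}H_c(t)$. This equals $H_c(m)$, because a concave function is continuous at interior points.
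\end{proof}

\subsection{Main Result}

For $r\in[0,1]$, define
\[
J_{c,p}(r)=\inf\big\{\Delta_c(W)\;:\;W\in[0,1],\ \E[W]=p,\ G(W)\ge pq\,r\big\}.
\]

\begin{theorem}
\label{thm:main}
Let $\ell$ be a proper composite loss formed from a contractive loss $c$. Then for every $D$ and every $f:\X\to\hat\Y$,
\[
J_{c,p}\big(\reg_D^\rank[f]\big)\le\reg_D^\ell[f].
\]
The bound is the best possible: $\Psi_{c,p}(r)=J_{c,p}(r)$ for all $p\in(0,1)$ and $r\in[0,1]$.
\end{theorem}
\begin{proof}
By Eq.~\eqref{eqn:link}, we may work with $\hat\eta=\psi^{-1}\circ f$. Take $\mu$ from Lemma~\ref{lem:isotonic} and put
\[
W=p+M_p(\mu)(Z-\mu).
\]
Apply Lemma~\ref{lem:shrink} conditionally on $\mu$. It shows that $W\in[0,1]$ and $\E[W\mid\mu]=p$, and that the conditional law of $W$ has spread $M_p(\mu)G_\mu$ and Jensen gap at most $\Delta_\mu$. By concavity of $G$ and Lemma~\ref{lem:key},
\[
G(W)\ge\E[M_p(\mu)G_\mu]\ge pq\,\reg_D^\rank[\hat\eta].
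\]
Since all the conditional means equal $p$, Eq.~\eqref{eqn:grouping} gives
\[
\Delta_c(W)=\E\big[H_c(p)-\E[H_c(W)\mid\mu]\big]\le\E[\Delta_\mu]\le\reg_D^c[\hat\eta].
\]
These two displays prove the bound. As $J_{c,p}$ is nondecreasing, $\Psi_{c,p}\ge J_{c,p}$. The reverse inequality is Lemma~\ref{lem:construction} with $m=p$, for which $M_p(m)=1$.
\end{proof}

The function $J_{c,p}$ can be computed by a pointwise maximization.

\begin{lemma}
\label{lem:lagrange}
Let $c$ be a regular proper loss, $a\in\R$ and $b\ge0$. Let $z:[0,1]\to[0,1]$ be nondecreasing with $\int_0^1z=p$, and suppose that for each $u$, the value $z(u)$ maximizes $H_c(t)+(a+bu)t$ over $t\in[0,1]$. If $U$ is uniform on $[0,1]$ and $W^*=z(U)$, then
\[
J_{c,p}\big(G(W^*)/(pq)\big)=\Delta_c(W^*).
\]
\end{lemma}
\begin{proof}
Let $W$ have mean $p$, quantile function $Q$, and $G(W)\ge G(W^*)$. Integrating the inequality $H_c(z(u))-H_c(Q(u))\ge(a+bu)(Q(u)-z(u))$ and using Eq.~\eqref{eqn:gini} gives
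\[
\Delta_c(W)-\Delta_c(W^*)\ge\frac b2\big(G(W)-G(W^*)\big)\ge0 .\qedhere
\]
\end{proof}

We can now give the optimal form of Theorem~\ref{thm:agarwal}, which requires no contractivity. For $p\le\frac12$, let
\[
V_p(r)=
\begin{cases}
3p^2q^2r^2&\text{if }0\le r\le\frac1{3q},\\[4pt]
p^2\Big(\dfrac8{9(1-qr)}-1\Big)&\text{if }\frac1{3q}\le r\le1-\frac p{3q},\\[10pt]
pq-\sqrt{pq(1-r)/3}&\text{if }1-\frac p{3q}\le r\le1,
\end{cases}
\]
and for $p>\frac12$, let $V_p=V_{1-p}$.

\begin{theorem}
\label{thm:strongly}
Let $\ell$ be $\lambda$-strongly proper composite. Then for every $D$ and every $f:\X\to\hat\Y$,
\[
\frac\lambda2\,V_p\big(\reg_D^\rank[f]\big)\le\reg_D^\ell[f],
\qquad\text{and hence}\qquad
\reg_D^\rank[f]\le\frac1{pq}\sqrt{\frac2{3\lambda}\,\reg_D^\ell[f]} .
\]
There is a $\lambda$-strongly proper loss whose transfer function is $\frac\lambda2V_p$ for every $p$. Consequently, neither the function in the first bound nor the constant in the second can be improved for any $p$.
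\end{theorem}
\begin{proof}
Let $c_0(1,\hat\eta)=\frac\lambda2(1-\hat\eta)^2$ and $c_0(-1,\hat\eta)=\frac\lambda2\hat\eta^2$. This loss is $\lambda$-strongly proper, with $H_{c_0}(\eta)=\frac\lambda2\eta(1-\eta)$ and $\Delta_{c_0}(W)=\frac\lambda2\Var(W)$. It is contractive by Theorem~\ref{thm:contractive}. Strong properness of $\ell$ gives, for $\hat\eta=\psi^{-1}\circ f$,
\[
\reg_D^\ell[f]\ge\frac\lambda2\,\E[(\hat\eta(X)-Z)^2]=\reg_D^{c_0}[\hat\eta].
\]
By Theorem~\ref{thm:main}, it remains to show that $J_{c_0,p}=\frac\lambda2V_p$ and that $V_p(r)\ge3p^2q^2r^2$.

Replacing $W$ by $1-W$ if necessary, assume $p\le\frac12$. For $c_0$, any increasing affine function clipped to $[0,1]$ satisfies the maximization condition of Lemma~\ref{lem:lagrange} for suitable $a$ and $b$. The following laws have mean $p$ and quantile functions of this form.
\begin{enumerate}
\item For $0<h\le p$, the uniform law on $[p-h,p+h]$. Here $G=h/3$ and $\Var=h^2/3$.
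\item For $2p\le t\le1$, mass $1-t$ at $0$ and mass $t$ spread uniformly on $[0,2p/t]$. Here $G=p(1-2t/3)$ and $\Var=4p^2/(3t)-p^2$.
\item For $0<t\le2p$, mass $q-t/2$ at $0$, mass $p-t/2$ at $1$, and mass $t$ spread uniformly on $[0,1]$. Here $G=pq-t^2/12$ and $\Var=pq-t/6$.
\end{enumerate}
Setting $G=pq\,r$ and eliminating $h$ or $t$ gives the three branches of $V_p$ on $(0,1)$. The case $r=0$ is trivial, and $r=1$ forces $W\in\{0,1\}$ and $\Var(W)=pq$.

Finally, the Cauchy--Schwarz inequality gives the classical bound \cite{Glasser62}
\[
G(W)=\int_0^1(2u-1)(Q(u)-p)\,du\le\sqrt{\Var(W)/3},
\]
so $V_p(r)\ge3p^2q^2r^2$ for all $r$, with equality on the first branch.
\end{proof}

\subsection{Examples}
\label{subsec:examples}

For individual losses, Theorem~\ref{thm:main} can give much more than Theorem~\ref{thm:strongly}. Table~\ref{tab:constants} lists the resulting square-root bounds. To check that a constant is optimal, we take $W$ uniform on $[p-3pqr,\,p+3pqr]$. If $H_c$ is twice continuously differentiable near $p$, a Taylor expansion then gives
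\begin{equation}
\label{eqn:local}
\Psi_{c,p}(r)\le J_{c,p}(r)\le\Big(\frac32\,w_c(p)\,p^2q^2+o(1)\Big)r^2\qquad\text{as }r\to0 .
\end{equation}

\begin{table}[t]
\caption{Constants $K$ in the bound $\reg_D^\rank[f]\le K\sqrt{\reg_D^\ell[f]}$, where $q=1-p$. Each entry in the last column is optimal for every $p$ (in the first row, over the class of losses). The bounds of \cite{GaoZh15,Mao+25} involve further quantities and are compared in Examples~\ref{ex:exp} and~\ref{ex:log}.}
\label{tab:constants}
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
\textbf{Loss}&\textbf{Constant in \cite{Agarwal12} or \cite{Kotlowski+11}}&\textbf{Optimal constant}\\
\hline\hline
$\lambda$-strongly proper&$\sqrt{2/\lambda}\;(pq)^{-1}$&$\sqrt{2/(3\lambda)}\;(pq)^{-1}$\\ \hline
Exponential&$\sqrt{1/2}\;(pq)^{-1}$&$\sqrt{4/3}\;(pq)^{-1/4}$\\ \hline
Logistic&$\sqrt{1/2}\;(pq)^{-1}$&$\sqrt{2/3}\;(pq)^{-1/2}$\\ \hline
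Squared&$(1/2)\,(pq)^{-1}$&$\sqrt{1/12}\;(pq)^{-1}$\\ \hline
Balanced exponential&$3/\sqrt2$&$\sqrt{8/3}$\\ \hline
Balanced logistic&$2$&$\sqrt{8/3}$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{example}[Exponential loss]
\label{ex:exp}
For $\ell(y,\hat y)=e^{-y\hat y}$ we have $H(\eta)=2\sqrt{\eta(1-\eta)}$ and $w(\eta)=\frac12(\eta(1-\eta))^{-3/2}$. We show that the transfer function is the curve
\begin{equation}
\label{eqn:exp-curve}
r=\frac{\sinh\theta\cosh\theta-\theta}{\sinh^2\theta},\qquad
\Psi_{\exp,p}(r)=2\sqrt{pq}\,\Big(1-\frac\theta{\sinh\theta}\Big),\qquad\theta\in(0,\infty).
\end{equation}
Write $z=\frac12(1+\tanh v)$, so that $H(z)=1/\cosh v$ and $H'(z)=-2\sinh v$. Let $v_0$ correspond to $z=p$. Let $v(u)$ run from $v_0-\theta$ to $v_0+\theta$ in such a way that $\sinh v(u)$ is affine in $u\in[0,1]$. The resulting $z(u)$ satisfies the maximization condition of Lemma~\ref{lem:lagrange}. The variable $v(U)$ has density
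\[
\frac{\cosh v}{2\cosh v_0\sinh\theta}=\frac{\sqrt{pq}\,\cosh v}{\sinh\theta}\qquad\text{on }[v_0-\theta,v_0+\theta].
\]
Therefore $\E[\tanh v(U)]=\tanh v_0$, which means $\E[W^*]=p$, and $\E[H(W^*)]=2\sqrt{pq}\,\theta/\sinh\theta$. Using $\tanh v-\tanh v'=\sinh(v-v')/(\cosh v\cosh v')$, we also find
\[
G(W^*)=\frac{pq}{2\sinh^2\theta}\iint_{v>v'}\sinh(v-v')\,dv\,dv'=pq\,\frac{\sinh2\theta-2\theta}{2\sinh^2\theta}.
\]
Lemma~\ref{lem:lagrange} and Theorem~\ref{thm:main} now give Eq.~\eqref{eqn:exp-curve}.

Put $j=1-\theta/\sinh\theta$. Differentiation gives $dr/d\theta=2(\theta\cosh\theta-\sinh\theta)/\sinh^3\theta>0$, so $r$ increases from $0$ to $1$, and $dj/dr=\frac12\sinh\theta$. Moreover,
\[
r\sinh^2\theta=\int_0^\theta2\sinh^2t\,dt\le\int_0^\theta2\sinh^2t\cosh t\,dt=\frac23\sinh^3\theta .
\]
Hence $dj/dr\ge\frac34r$ and $j\ge\frac38r^2$. Thus $J_{\exp,p}(r)\ge\frac38H(p)r^2$ on $(0,1)$, and by monotonicity on $[0,1]$. This gives
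\[
\reg_D^\rank[f]\le\frac2{\sqrt3\,(pq)^{1/4}}\sqrt{\reg_D^{\exp}[f]},
\]
and the constant is optimal by Eq.~\eqref{eqn:local}.

We can also take the risk of $f$ into account. Let $h=\E[H(\mu)]$. Bounding the minimum in Lemma~\ref{lem:key} by the geometric mean gives $4pq\,\reg_D^\rank[f]\le h\,\E[H(\mu)\rho(\mu)]$. The inequality just proved gives $\Delta_m\ge\frac38H(m)\rho(m)^2$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eqn:grouping},
\[
\reg_D^\rank[f]\le\frac{h^{3/2}}{\sqrt6\,pq}\sqrt{\reg_D^{\exp}[f]} .
\]
Here $h\le\er_D^{\exp}[f]$ by Lemma~\ref{lem:isotonic}, and $h\le2\sqrt{pq}$ by concavity. So $h^3\le4pq\,\er_D^{\exp}[f]$, and this bound is always at most $\sqrt{2/3}$ times the bound in Eq.~\eqref{eqn:gao}.
\end{example}

\begin{example}[Logistic loss]
\label{ex:log}
For $\ell(y,\hat y)=\ln(1+e^{-y\hat y})$, the function $H$ is the binary entropy and $w(\eta)=1/(\eta(1-\eta))$. For $b>0$, the conditions of Lemma~\ref{lem:lagrange} are met by
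\[
z_b(u)=\frac1{1+e^{-a-bu}},\qquad\text{where}\quad e^a=\frac{e^{bp}-1}{e^b-e^{bp}} .
\]
The transfer function is therefore the curve
\[
r=\frac1{pq}\int_0^1(2u-1)z_b(u)\,du,\qquad
\Psi_{\log,p}(r)=H(p)-\int_0^1H(z_b(u))\,du .
\]
It covers all $r\in(0,1)$, since $z_b$ tends to the constant $p$ as $b\to0$ and to a $\{0,1\}$-valued step function as $b\to\infty$.

For a square-root bound we use a standard entropy argument, as in \cite{BobkovGo99}. Let $k$ be a probability density on $[0,1]$, and put $x=\int_0^1(2u-1)k(u)\,du$. The Gibbs variational inequality and the bound $\sinh t/t\le e^{t^2/6}$ give
\[
\int_0^1k\ln k\ge\sup_{t\in\R}\Big(tx-\ln\int_0^1e^{t(2u-1)}du\Big)\ge\sup_{t\in\R}\Big(tx-\frac{t^2}6\Big)=\frac32x^2 .
\]
If $W$ has mean $p$ and quantile function $Q$, then the densities $k_1=Q/p$ and $k_2=(1-Q)/q$ have $x=G(W)/p$ and $x=-G(W)/q$ respectively. Hence
\[
\Delta_{\log}(W)=p\int_0^1k_1\ln k_1+q\int_0^1k_2\ln k_2\ge\frac{3\,G(W)^2}{2pq}.
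\]
So $J_{\log,p}(r)\ge\frac32pq\,r^2$, and
\[
\reg_D^\rank[f]\le\sqrt{\frac2{3pq}\,\reg_D^{\log}[f]} .
\]
This replaces the factor $\kappa\in[1,2]$ in Eq.~\eqref{eqn:mao} by $\frac23$, which is optimal by Eq.~\eqref{eqn:local}.
\end{example}

\begin{example}[Squared and squared hinge losses]
On $\hat\Y=[-1,1]$, both losses equal $(1-y\hat y)^2$. The underlying proper loss is the loss $c_0$ from the proof of Theorem~\ref{thm:strongly}, with $\lambda=8$. The transfer function is thus $4V_p$, and the optimal constant is $1/(\sqrt{12}\,pq)$.
\end{example}

\begin{example}[Balanced losses]
Let $D'$ have the same class-conditional distributions as $D$, with equally likely labels. The balanced regret under $D$ is the ordinary regret under $D'$, and the two distributions have the same ranking regret. The optimal bounds for the balanced exponential and logistic losses are therefore those of Examples~\ref{ex:exp} and~\ref{ex:log} at $p=\frac12$. In particular, both constants in Eq.~\eqref{eqn:kotlowski} can be replaced by $\sqrt{8/3}$, and by nothing smaller.
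\end{example}

\subsection{General Proper Losses}

Without contractivity, it can be cheaper to make ranking mistakes around a mean $m\ne p$ where $H_c$ is nearly flat. Lemma~\ref{lem:construction} shows what this costs, and leads us to define, for $r\in[0,1]$,
\[
T_{c,p}(r)=\inf\big\{M_p(m)\,\Delta_c(W)\;:\;W\in[0,1],\ m=\E[W]\in(0,1),\ M_p(m)^2\,G(W)\ge pq\,r\big\}.
\]
For each fixed $m$, this is a rescaling of the problem that defines $J_{c,m}$. Clearly $T_{c,p}\le J_{c,p}<\infty$.

\begin{theorem}
\label{thm:general}
For every regular proper loss $c$, every $p\in(0,1)$ and every $r\in[0,1]$,
\[
T_{c,p}(r/3)\le\Psi_{c,p}(r)\le T_{c,p}(r).
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:construction}. For the lower bound, write $T=T_{c,p}$. Since $T(0)=0$, we may assume $r>0$.

For $s\in(0,1]$, replacing $W$ by $m+s(W-m)$ preserves the mean and multiplies $G$ by $s$. By concavity of $H_c$, it multiplies $\Delta_c$ by at most $s$. Hence $T(sx)\le sT(x)$. With $x_0=r/3$, it follows that
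\begin{equation}
\label{eqn:star}
T(x)\ge T(x_0)\Big(\frac x{x_0}-1\Big)\qquad\text{for all }x\in[0,1],
\end{equation}
because $T(x)\ge T(x_0)x/x_0$ for $x\ge x_0$, and the right-hand side is nonpositive for $x<x_0$.

Now suppose $\reg_D^\rank[\hat\eta]\ge r$, and take $\mu$ from Lemma~\ref{lem:isotonic}. Put $\xi=M_p(\mu)^2G_\mu/(pq)$, which lies in $[0,1]$ by Eq.~\eqref{eqn:gini-bounds}. The definition of $T$ gives $M_p(\mu)\Delta_\mu\ge T(\xi)$; this holds also when $\mu\in\{0,1\}$, since then $\xi=0$. Furthermore,
\[
\E\Big[\frac\xi{M_p(\mu)}\Big]\ge r\qquad\text{and}\qquad
\E\Big[\frac1{M_p(\mu)}\Big]\le\E\Big[\frac\mu p+\frac{1-\mu}q\Big]=2,
\]
where the first inequality is Lemma~\ref{lem:key}. By Eqs.~\eqref{eqn:grouping} and~\eqref{eqn:star},
\[
\reg_D^c[\hat\eta]\ge\E\Big[\frac{T(\xi)}{M_p(\mu)}\Big]\ge T(x_0)\Big(\frac r{x_0}-2\Big)=T(r/3).\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} does not extend to all proper losses. Take the 0-1 loss, for which $H_c(\eta)=\min(\eta,1-\eta)$, and let $p=\frac12$. Every $W$ with mean $\frac12$ has $\Delta_c(W)=\E|W-\frac12|\ge G(W)$, so $J_{c,p}(r)\ge r/4$. On the other hand, the variable equal to $\frac12$ with probability $\frac23$ and to $1$ otherwise shows that $\Psi_{c,p}(\frac14)=T_{c,p}(\frac14)=0$.

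We also obtain a converse to Theorem~\ref{thm:agarwal}.

\begin{corollary}
Let $c$ be a regular proper loss and fix $p\in(0,1)$. Then $c$ is strongly proper if and only if there is a constant $K>0$ such that $\reg_D^\rank[\hat\eta]\le K\sqrt{\reg_D^c[\hat\eta]}$ for all $\hat\eta$ and all $D$ with $\P(Y=1)=p$.
\end{corollary}
\begin{proof}
The `only if' direction is Theorem~\ref{thm:strongly}. Conversely, such a bound implies $T_{c,p}(r)\ge\Psi_{c,p}(r)\ge r^2/K^2$. Let $W$ be uniform on two distinct points $\eta_1,\eta_2\in[0,1]$, with mean $m$. Then $G(W)=|\eta_1-\eta_2|/4$, and so
\[
\Delta_c(W)\ge\frac{M_p(m)^3\,(\eta_1-\eta_2)^2}{16K^2p^2q^2}.
\]
As in the proof of \cite[Theorem 4]{Agarwal12},
\[
L_c(\eta_1,\eta_2)-H_c(\eta_1)=2L_c(m,\eta_2)-H_c(\eta_1)-H_c(\eta_2)\ge2\Delta_c(W).
\]
Thus $c$ is $\lambda$-strongly proper with $\lambda=\min(p,q)^3/(4K^2p^2q^2)$.
\end{proof}

%========== SECTION 6 ===========
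\section{Optimal Exponents under Low-Noise Conditions}
\label{sec:noise}

For small regret, the extremal distributions in the examples above concentrate $\eta(X)$ near $p$. The noise assumption $\NA(\alpha)$ of \cite{ClemenconRo11}, where $\alpha\in[0,1]$, limits such concentration. It asks for a constant $C$ with $\P(|Z-\eta(x)|\le t)\le Ct^\alpha$ for all $x\in\X$ and $t\in[0,1]$. We use it in the form
\begin{equation}
\label{eqn:NA}
\P(Z\in I)\le B\,|I|^\alpha\qquad\text{for every interval }I,
\end{equation}
where $|I|$ is the length of $I$. An interval of positive probability contains some $\eta(x)$, so $\NA(\alpha)$ implies Eq.~\eqref{eqn:NA} with $B=C$. Conversely, Eq.~\eqref{eqn:NA} implies $\NA(\alpha)$ with $C=2^\alpha B$. For $\alpha=1$, it says that $Z$ has a density bounded by $B$.

The assumption holds at every location and every scale. We can therefore apply it to each instance separately, at the scale of the estimation error at that instance.

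\begin{theorem}
\label{thm:noise}
Let $\alpha\in[0,1]$, and let $D$ satisfy Eq.~\eqref{eqn:NA}. Then for every $\hat\eta:\X\to[0,1]$,
\[
\reg_D^\rank[\hat\eta]\le\frac{2^{1+\alpha}B}{(1+\alpha)\,pq}\,\E\big[|\hat\eta(X)-\eta(X)|^{1+\alpha}\big].
\]
Consequently, if $\ell$ is $\lambda$-strongly proper composite, then for every $f:\X\to\hat\Y$,
\[
\reg_D^\rank[f]\le\frac B{(1+\alpha)\,pq}\Big(\frac8\lambda\,\reg_D^\ell[f]\Big)^{\frac{1+\alpha}2}.
\]
\end{theorem}
\begin{proof}
Let $\delta=\hat\eta(X)-Z$. If $Z>Z'$ and $\hat\eta(X)\le\hat\eta(X')$, then
\[
0<Z-Z'\le\delta'-\delta\le2\max(\delta_-,\delta'_+).
\]
So Eq.~\eqref{eqn:rank} gives
\[
pq\,\reg_D^\rank[\hat\eta]\le\E\big[(Z-Z')\,\1(0<Z-Z'\le2\delta_-)\big]+\E\big[(Z-Z')\,\1(0<Z-Z'\le2\delta'_+)\big].
\]
In the first term, condition on $X$, which fixes both $Z$ and $t=2\delta_-$. The conditional expectation is
\[
\int_0^t\P(s<Z-Z'\le t\mid X)\,ds\le\int_0^tB(t-s)^\alpha\,ds=\frac{B\,t^{1+\alpha}}{1+\alpha}.
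\]
In the second term, condition on $X'$ and argue in the same way with $t=2\delta'_+$. Since $\delta_-^{1+\alpha}+\delta_+^{1+\alpha}=|\delta|^{1+\alpha}$, adding the two bounds proves the first claim.

For the second claim, take $\hat\eta=\psi^{-1}\circ f$. Jensen's inequality and strong properness give
\[
\E\big[|\delta|^{1+\alpha}\big]\le\big(\E[\delta^2]\big)^{\frac{1+\alpha}2}\le\Big(\frac2\lambda\,\reg_D^\ell[f]\Big)^{\frac{1+\alpha}2}.\qedhere
\]
\end{proof}

For every $\alpha>0$, the exponent $\frac{1+\alpha}2$ exceeds the exponent $\frac{1+\alpha}{2+\alpha}$ of \cite{Agarwal12}, which stays below $\frac23$. At $\alpha=1$ we obtain the linear bound
\[
\reg_D^\rank[f]\le\frac{4B}{\lambda\,pq}\,\reg_D^\ell[f].
\]
The constant $4$ cannot be reduced. To see this, apply the construction of Lemma~\ref{lem:construction} to the loss $c_0$, with $W$ uniform on $[p-h,p+h]$. Then $B=1/(2h)$, the ranking regret is $h/(3pq)$, and the surrogate regret tends to $\lambda h^2/6$, so equality holds in the limit.

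The exponent is optimal for every $\alpha$. For $\alpha=0$ this follows from Eq.~\eqref{eqn:local}. For $\alpha>0$, a single distribution suffices.

\begin{theorem}
Let $\alpha\in(0,1]$ and $p\in(0,1)$, and let $c$ be a regular proper loss with $H_c$ twice continuously differentiable near $p$. There exist a distribution $D$ satisfying $\NA(\alpha)$ with $\P(Y=1)=p$, a constant $K>0$, and functions $\hat\eta_n$ such that $\reg_D^c[\hat\eta_n]\to0$ and
\[
\reg_D^\rank[\hat\eta_n]>K\big(\reg_D^c[\hat\eta_n]\big)^{\frac{1+\alpha}2}\qquad\text{for all }n.
\]
\end{theorem}
\begin{proof}
Choose $0<h<\min(p,q)$ and $\bar w>0$ such that $H_c$ is twice continuously differentiable with $w_c\le\bar w$ on $[p-h,p+h]$. Put $\gamma=2^{-1/\alpha}\le\frac12$. Let $X=(\sigma_0,\sigma_1,\ldots)$ be a sequence of independent uniform signs, and set
\[
Z=\eta(X)=p+h(1-\gamma)\sum_{k\ge0}\sigma_k\gamma^k,\qquad
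\hat\eta_n(X)=p+h(1-\gamma)\sum_{k<n}\sigma_k\gamma^k .
\]
Then $\E[Z]=p$. Given the first $n$ signs, $Z-\hat\eta_n(X)$ is distributed as $\gamma^n(Z'-p)$, so $Z$ lies in the interval of length $2h\gamma^n$ centered at $\hat\eta_n(X)$. Because $\gamma\le\frac12$, these $2^n$ intervals have disjoint interiors.

An interval $I$ with $2h\gamma^{n+1}<|I|\le2h\gamma^n$ meets at most three of them, and therefore
\[
\P(Z\in I)\le3\cdot2^{-n}=6\gamma^{(n+1)\alpha}\le6\big(|I|/(2h)\big)^\alpha .
\]
The same bound is trivial for $|I|>2h$, and follows by a limit for $|I|=0$. Thus $\NA(\alpha)$ holds.

Two independent instances share their first $n$ signs with probability $2^{-n}=\gamma^{n\alpha}$, and are then tied by $\hat\eta_n$. By Eq.~\eqref{eqn:rank},
\[
pq\,\reg_D^\rank[\hat\eta_n]\ge\half\,\gamma^{n(1+\alpha)}G(Z),
\]
where $G(Z)>0$. On the other hand, $\E[Z\mid\hat\eta_n(X)]=\hat\eta_n(X)$, so Taylor's theorem gives
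\[
\reg_D^c[\hat\eta_n]=\E\big[H_c(\hat\eta_n(X))-H_c(Z)\big]\le\half\,\bar w\,h^2\gamma^{2n}.
\]
The last two displays prove the theorem.
\end{proof}

%========== SECTION 7 ===========
\section{Conclusion and Open Questions}
\label{sec:concl}

We have computed the optimal bound on the bipartite ranking regret for the class of $\lambda$-strongly proper losses and for every contractive loss, including the logistic, exponential and squared losses. We have also shown that strong properness is exactly the condition for a square-root bound, and that $\frac{1+\alpha}2$ is the correct exponent under $\NA(\alpha)$.

For losses that are not contractive, Theorem~\ref{thm:general} leaves a factor of $3$ in the ranking regret. The spherical loss is one such loss: its weight function is $w(\eta)=(\eta^2+(1-\eta)^2)^{-3/2}$, and $\eta^2w(\eta)$ decreases near $\eta=1$. Theorem~\ref{thm:strongly} improves the bound of \cite{Agarwal12} for this loss by a factor of $\sqrt3$, but we have not determined its transfer function. More generally, it would be interesting to characterize the losses for which $\Psi_{c,p}=J_{c,p}$. The best constant in Theorem~\ref{thm:noise} for $0<\alpha<1$ also remains open.

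Finally, all regrets in this paper are measured against the best measurable function. It is natural to ask whether isotonic recalibration can also give optimal bounds relative to a restricted hypothesis class, in the sense of \cite{Mao+25}.

%========== APPENDIX ============
\appendix

\section{Proof of Lemma~\ref{lem:isotonic}}
\label{app:A}

\begin{proof}
Put $S=\hat\eta(X)$, and let $\mathcal K\subseteq L_2$ be the set of random variables $g(S)$ with $g:[0,1]\to[-1,2]$ nondecreasing. This set is convex. It is also closed: if $g_n(S)$ converges in $L_2$, then a subsequence converges almost surely, and the pointwise upper limit of $g_n$ along that subsequence is nondecreasing.

Let $\mu=g(S)$ be the projection of $Z$ onto $\mathcal K$. Clipping $g$ to $[0,1]$ does not increase the distance to $Z$, so we may assume that $g$ takes values in $[0,1]$. The projection satisfies
\begin{equation}
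\label{eqn:projection}
\E[(Z-\mu)(V-\mu)]\le0\qquad\text{for all }V\in\mathcal K .
\end{equation}

Let $\phi:[0,1]\to\R$ be Lipschitz. For small $\epsilon>0$, both maps $t\mapsto t\pm\epsilon\phi(t)$ are nondecreasing with values in $[-1,2]$, so $\mu\pm\epsilon\phi(\mu)\in\mathcal K$. Eq.~\eqref{eqn:projection} then gives $\E[(Z-\mu)\phi(\mu)]=0$. Since $\phi$ was arbitrary, $\E[Z\mid\mu]=\mu$.

Now let $c$ be a regular proper loss and let $t\ge0$. Because $c(1,\cdot)$ is nonincreasing and $c(-1,\cdot)$ is nondecreasing, both $\mu-\1(c(1,S)>t)$ and $\mu+\1(c(-1,S)>t)$ belong to $\mathcal K$. By Eq.~\eqref{eqn:projection},
\begin{align*}
\E\big[Z\,\1(c(1,S)>t)\big]&\ge\E\big[\mu\,\1(c(1,S)>t)\big],\\
\E\big[(1-Z)\,\1(c(-1,S)>t)\big]&\ge\E\big[(1-\mu)\,\1(c(-1,S)>t)\big].
\end{align*}
Integrate both inequalities over $t\in[0,\infty)$ and add them. All integrands are nonnegative, so infinite values of the loss cause no difficulty, and we obtain
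\[
\er_D^c[\hat\eta]=\E[L_c(Z,S)]\ge\E[L_c(\mu,S)]\ge\E[H_c(\mu)].\qedhere
\]
\end{proof}

%======== BIBLIOGRAPHY ==========
\begin{thebibliography}{99}
\small

\bibitem{Agarwal12}
S.~Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. arXiv:1207.0268, 2012. Journal version: \emph{Journal of Machine Learning Research}, 15:1653--1674, 2014. Statement numbers refer to the arXiv version.

\bibitem{Bao23}
H.~Bao. Proper losses, moduli of convexity, and surrogate regret bounds. In \emph{Conference on Learning Theory}, 2023.

\bibitem{BaoTa25}
H.~Bao and A.~Takatsu. Proper losses regret at least $1/2$-order. \emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2407.10417.

\bibitem{Barlow+72}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{Bartlett+06}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101:138--156, 2006.

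\bibitem{BobkovGo99}
S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{Journal of Functional Analysis}, 163:1--28, 1999.

\bibitem{BrummerPr13}
N.~Br\"ummer and J.~du Preez. The PAV algorithm optimizes binary proper scoring rules. arXiv:1304.2331, 2013.

\bibitem{Brunk65}
H.~D. Brunk. Conditional expectation given a $\sigma$-lattice and applications. \emph{Annals of Mathematical Statistics}, 36:1339--1350, 1965.

\bibitem{Buja+05}
A.~Buja, W.~Stuetzle, and Y.~Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, University of Pennsylvania, 2005.

\bibitem{Clemencon+08}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis. Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics}, 36:844--874, 2008.

\bibitem{ClemenconRo11}
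S.~Cl\'emen\c{c}on and S.~Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. In \emph{International Conference on Machine Learning}, 2011.

\bibitem{GaoZh15}
W.~Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. In \emph{International Joint Conference on Artificial Intelligence}, 2015. arXiv:1208.0645.

\bibitem{Glasser62}
G.~J. Glasser. Variance formulas for the mean difference and coefficient of concentration. \emph{Journal of the American Statistical Association}, 57:648--654, 1962.

\bibitem{Kotlowski+11}
W.~Kot{\l}owski, K.~Dembczy\'nski, and E.~H\"ullermeier. Bipartite ranking through minimization of univariate loss. In \emph{International Conference on Machine Learning}, 2011.

\bibitem{KullFl15}
M.~Kull and P.~Flach. Novel decompositions of proper scoring rules for classification: Score adjustment as precursor to calibration. In \emph{ECML PKDD}, 2015.

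\bibitem{Mao+25}
A.~Mao, M.~Mohri, and Y.~Zhong. Enhanced $H$-consistency bounds. In \emph{Algorithmic Learning Theory}, 2025. arXiv:2407.13722.

\bibitem{MenonWi16}
A.~K. Menon and R.~C. Williamson. Bipartite ranking: A risk-theoretic perspective. \emph{Journal of Machine Learning Research}, 17:1--102, 2016.

\bibitem{NarasimhanAg13}
H.~Narasimhan and S.~Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{Steinwart07}
I.~Steinwart. How to compare different loss functions and their risks. \emph{Constructive Approximation}, 26:225--287, 2007.

\end{thebibliography}

\end{document}
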